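# ON-OFF Privacy on a Ring: When Is the Download Cost a Trace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ON-OFF privacy, a user whose requests to $N$ sources form a Markov chain with transition matrix $M$ must keep a past request perfectly hidden from a server after switching privacy OFF. For two positively correlated sources, the known optimal download $t$ steps after the switch is $\operatorname{tr}M^t$ messages. We ask for which chains this remains true. For a single switch and a hidden request of full support, we give a finite criterion in terms of idempotent maps. We then study the walk on a ring that steps to each neighbor with probability $0<p\le 1/4$. For every $N$ and $t$, the least possible download at time $t$ is $\operatorname{tr}M^t$. One scheme attains this value at all times if and only if the odd part of $N$ is $1$, $3$ or $5$. For every $N$, one scheme stays within one message of it at all times.

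## I. Introduction

### A. Motivation

A user who turns privacy OFF cannot start announcing his requests, because they are correlated with the ones he wanted to hide. Naim, Ye and El Rouayheb [1] determined the price of this for two sources. If the requests switch between the sources with probabilities $\alpha$ and $\beta$, the user must download $1+|1-\alpha-\beta|^t$ messages on average at time $t$.

Two features of this answer have no obvious explanation. First, for $\alpha+\beta\le1$ it is the trace of $M^t$. Second, one scheme is optimal at all times, although a short query today gives the server information that could force a longer query tomorrow. We study when these features survive with more sources. Our main case is a user who moves along a circular route and requests the latest report on his current location.

### B. Example

Place four sources $0,1,2,3$ on a ring. The request $X_t$ stays in place with probability $1/2$ and steps to each neighbor with probability $1/4$. The user wants to hide $X_0$.

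At $t=1$ he downloads whichever of $\{0,2\}$ and $\{1,3\}$ contains $X_1$. Each has probability $1/2$ whatever $X_0$ is. He repeats this query until his request moves. Both sources in the query have the same neighbors, so the new request says nothing about $X_0$, and from then on he asks for it directly. The average download at time $t\ge1$ is $1+2\cdot2^{-t}$. This is $\operatorname{tr}M^t$, since the eigenvalues of $M$ are $1,\frac12,\frac12,0$.

We will see that the trace can be attained at all times on rings of $5,6,8,10,12$ or $16$ sources. On rings of $7,9,11,13,14$ or $15$ sources, it can be attained at any one chosen time, but not at all times.

### C. Setup & Contributions

We use the single-server model of [1], with privacy ON at time $0$ and OFF afterwards. Theorem 1 characterizes the chains for which the download can equal $\operatorname{tr}M^t$ for all $t$. Theorem 2, our main result, finds the optimal download at each time for lazy walks on rings, and decides for which $N$ these optima are compatible. This gives the exact capacity region for the rings whose size has odd part at most $5$, and for their products. For all other rings it shows that the rates at different times must be traded against each other.

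### D. Related Work

For general $N$, Ye, Naim and El Rouayheb [2] gave inner and outer bounds and left their tightness for $N>2$ open. Their Corollary 1 bounds the download below by $\sum_x\max_iM^t(i,x)$, which implies the trace bound used here. They also showed tightness for certain chains that treat all other sources alike, at $t=1$ in [2] and under a stricter privacy requirement in [3]. The related problem in which each state is either released or erased is solved in [4].

Our schemes couple copies of the chain started from all states. Couplings with few distinct values are studied in [5], [6]. Our single-time construction is a ring analogue of Wilson's layered multishift coupler on the line [7]. Our nested reflections are a lattice version of the dyadic grand coupling of Brownian motions of Li and Anantharam [8], and Theorem 2(c) is the counterpart of their Corollary 3(1). The principle that maximal Markovian couplings must be reflections is known for diffusions [9], [10]. To our knowledge, the criterion of Theorem 1 and parts (a) and (b) of Theorem 2 are new.

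## II. Problem Formulation and Notations

At each time $t\ge0$, each source $x\in\mathcal N$, where $|\mathcal N|=N\ge2$, produces a fresh uniform $L$-bit message $W_{x,t}$. The requests $X_0,X_1,\dots$ form a Markov chain with known transition matrix $M$. **We assume throughout that $X_0$ has full support.** The messages, the request sequence and the user's local randomness are independent. We write $[a:b]=\{a,\dots,b\}$.

The query $Q_t$ is a discrete function of $X_{[0:t]}$ and the local randomness. The answer is a function of $Q_t$ and the current messages, and has $\ell(Q_t)$ bits. A scheme must satisfy two conditions for all $t$.

1. *Decodability:* if $\Pr(Q_t=z,X_t=x)>0$, then the answer to $z$ determines $W_{x,t}$.
2. *Privacy:* $Q_{[0:t]}$ is independent of $X_0$.

The *cost* at time $t$ is $c_t=\mathbb E[\ell(Q_t)]/L$. A rate tuple $(R_t)$ is achievable if some scheme has $R_t\le1/c_t$ for all $t$. The *capacity region* is the set of achievable tuples. It is closed under coordinatewise limits (Appendix A).

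We identify a map $f:\mathcal N\to\mathcal N$ with the stochastic matrix whose row $i$ is the point mass at $f(i)$. Thus row $i$ of $fM$ is $M(f(i),\cdot)$, and $\operatorname{tr}f$ counts the fixed points of $f$. We have $\operatorname{tr}f\le|\operatorname{im}f|$, with equality exactly when $f\circ f=f$. Such a map is a *retraction*.

**Definition 1.** A family $\mathcal F$ of retractions is *$M$-closed* if $fM$ lies in the convex hull of $\mathcal F$ for every $f\in\mathcal F$.

## III. Main Results

**Theorem 1.** *Every scheme has $c_t\ge\operatorname{tr}M^t$ for all $t$. Some scheme has equality for all $t$ if and only if the identity belongs to an $M$-closed family.*

When equality is possible we call $M$ *trace-optimal*. Its capacity region is then given by $R_t\le1/\operatorname{tr}M^t$ for all $t$. The criterion is finite: start with all retractions, repeatedly delete any $f$ for which $fM$ is outside the hull of the current family, and see whether the identity survives.

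The *ring walk* on $\mathcal N=\mathbb Z_N$ adds $+1$ or $-1$ with probability $p$ each and otherwise stays in place. For this walk,
$$\operatorname{tr}M^t=\sum_{m=0}^{N-1}\lambda_m^t,\qquad \lambda_m=1-4p\sin^2\frac{\pi m}{N}.$$

**Theorem 2.** *Consider the ring walk with $0<p\le1/4$.*

*(a) For every $N$ and $t$, the minimum of $c_t$ over all schemes is $\operatorname{tr}M^t$.*

*(b) One scheme attains these minima at all times if and only if $N$ has the form $2^n$, $3\cdot2^n$ or $5\cdot2^n$.*

*(c) For every $N$, one scheme has $c_t\le1+(1-\frac1N)\operatorname{tr}M^t$ at all times.*

So the capacity region is a product of intervals exactly for the sizes in (b). For those sizes, the optimal total overhead is
$$\sum_{t\ge0}(c_t-1)=\sum_{m=1}^{N-1}\frac1{1-\lambda_m}=\frac{N^2-1}{12p}.$$

**Corollary 1.** *If $M_1$ and $M_2$ are trace-optimal, so is every convex combination of $I$, $M_1\otimes I$, $I\otimes M_2$ and $M_1\otimes M_2$. Every convex combination of the elements of a semigroup of retractions is trace-optimal.*

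*Proof.* In the first case, the maps $f_1\otimes f_2$ built from the two closed families form a closed family. In the second, adjoin the identity to the semigroup. ∎

The first statement covers lazy walks on hypercubes and on tori whose side lengths are as in (b). The second covers move-to-front and the other left regular band walks of [11]. Applied to the identity and the two constant maps, it recovers the case $\alpha+\beta\le1$ of [1].

Section IV gives the schemes. The converses are in Appendices A and B.

## IV. Achievability of Theorems 1 and 2

### A. ON-OFF Privacy Scheme

A *belief process* consists of discrete random variables $Z_0,Z_1,\dots$ with law $\mu$, and stochastic matrices $K_t$ determined by $Z_{[0:t]}$, such that
$$K_0=I,\qquad \mathbb E[K_t\mid Z_{[0:t-1]}]=K_{t-1}M.\tag{1}$$
Let $C_t$ be the set of nonzero columns of $K_t$.

Given a belief process, the user draws $z_0$ from $\mu$. At time $t\ge1$, if $X_0=i$ and $X_t=x$, he chooses $z_t$ with probability
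$$\mu(z_t\mid z_{[0:t-1]})\,\frac{K_t(i,x)}{(K_{t-1}M)(i,x)}.$$
These probabilities sum to $1$ by (1). He sends $(z_t,C_t)$ and receives the messages indexed by $C_t$.

### B. Privacy and Rate

**Lemma 1.** *This scheme is private and decodable, and $c_t=\mathbb E_\mu|C_t|$.*

*Proof.* We claim that
$$\Pr(z_{[0:t]},X_t=x\mid X_0=i)=\mu(z_{[0:t]})K_t(i,x).$$
This holds at $t=0$. If it holds at $t-1$, the Markov property gives
$$\Pr(z_{[0:t-1]},X_t=x\mid X_0=i)=\mu(z_{[0:t-1]})(K_{t-1}M)(i,x).$$
So the denominator in the scheme is almost surely positive, and multiplying proves the claim at $t$. The claim gives $X_t\in C_t$. Summing it over $x$ shows that $z_{[0:t]}$ has law $\mu$ whatever $i$ is. ∎

If the identity belongs to an $M$-closed family, there is a Markov chain $f_t$ on that family satisfying (1). Its cost is $\mathbb E|\operatorname{im}f_t|=\mathbb E\operatorname{tr}f_t=\operatorname{tr}M^t$. This proves achievability in Theorem 1.

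For Theorem 2(a) we use the following lemma, proved in Appendix C.

**Lemma 2.** *For the ring walk with $p\le1/4$, every $M^t$ is the expectation of a random retraction $f$.*

Take $K_s=M^s$ for $s<t$ and $K_s=fM^{s-t}$ for $s\ge t$. Lemma 1 gives $c_t=\operatorname{tr}M^t$.

### C. Rings of Size $2^n$, $3\cdot2^n$ and $5\cdot2^n$

Lift a set $V\subseteq\mathbb Z_N$ of $k$ *points* to an increasing integer sequence $(r_i)$ with $r_{i+k}=r_i+N$. *Gap* $i$ has length $g_i=r_{i+1}-r_i$ and *mirror* $m_i=(r_i+r_{i+1})/2$.

A *move* replaces $r_i$ by $r_i'=r_i+\delta_i$, where $\delta_i=\delta_{i+k}\in\{-1,0,1\}$. Primes denote values after the move, with the old indices kept. A gap *closes* if $g_i'=0$. A move is *legal* if, for all $i$,

- **(R1)** $g_i'\ge0$;
- **(R2)** $|\delta_i+\delta_{i+1}|\le1$;
- **(R3)** $\delta_i+\delta_{i+1}=0$ whenever $g_i$ is even.

In a legal move a mirror shifts by at most $1/2$. It shifts exactly when its gap changes from odd to even length, and even lengths stay even.

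We call $V$ a *pair set of period $P$* if $N/P\in\{1,2,4,\dots\}$ and $g_i+g_{i+1}=P$ for all $i$. It has $2N/P$ points, and consecutive mirrors are $P/2$ apart.

Start one particle at every site, and let the set of occupied sites move as follows. With any remaining probability, nothing moves.

*From a pair set.* For each parity of the index, we shorten the gaps of that parity. Let $a$ be their common length.

- If $a\ge2$, then with probability $p$ both ends of each such gap step inward. The result is a pair set or a single point.
- If $a=1$, all these gaps close, alternately by a step of the left end and a step of the right end. Each of the two phases has probability $p$. For $k=2$ the result is a single point. For $k\ge4$ the steps repeat the pattern $(+,0,0,-)$, and the result is a pair set with gaps $P-1$ and $P+1$.

These moves have total probability at most $4p\le1$.

*From the full ring.* For $N=2^n$ the full ring is already a pair set. Otherwise we repeat one of the following patterns around the ring.

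| $N$ | Pattern | Versions used | Probability of each | New gaps |
|---|---|---|---|---|
| $3\cdot2^n$ | $(+,0,-)$ | 3 shifts | $p$ | $3,3,\dots$ |
| $5\cdot2^n$ | $(+,0,-,+,0)$ | 5 shifts and their reflections | $p/3$ | $3,2,3,2,\dots$ |

The result is a pair set, or a single point when $N=3$.

*From a single point.* The point follows the ring walk.

In every case each point steps left and right with probability $p$ each. So the map $f_t$ from starting sites to current positions satisfies (1). All moves are legal, except possibly those that end in a single point.

It remains to show that $f_t$ is a retraction. This is clear for a constant map. Otherwise, lift the particles to $\mathbb Z$. By (R1) they keep their order. If $f_t(j)\ne f_t(j+1)$, these are the ends of a gap whose mirror started at $j+\frac12$ and has shifted at most once. The mirror therefore lies in $[j,j+1]$, and
$$f_t(j)\ne f_t(j+1)\iff f_t(j)\le j<f_t(j+1).\tag{2}$$
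Apply (2) at both ends of a maximal interval on which $f_t$ is constant. The value of $f_t$ on the interval lies in the interval, so it is a fixed point. Lemma 1 now gives $c_t=\operatorname{tr}M^t$.

### D. Rings of Any Size

Run the pair-set moves on the whole line, starting from all of $\mathbb Z$. The set never becomes a single point, so (2) always holds. If $\xi_t$ is the walk on $\mathbb Z$ started at $0$, then (2) and monotonicity give
$$\Pr(f_t(j)\ne f_t(j+1))=\Pr(\xi_t\le0)-\Pr(\xi_t\le-1)=\Pr(\xi_t=0)\le\frac{\operatorname{tr}M^t}{N}.$$
Keep the particles started at $0,\dots,N-1$ and reduce their positions modulo $N$. This is a belief process with $\mathbb E|C_t|\le1+(N-1)\operatorname{tr}M^t/N$, which proves Theorem 2(c).

## Appendix A: Converse of Theorem 1

Given a scheme, put $K_t(i,x)=\Pr(X_t=x\mid X_0=i,Q_{[0:t]})$. Every row is defined, by privacy and full support. Privacy and then the Markov property give
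$$\mathbb E[K_t(i,x)\mid Q_{[0:t-1]}]=\Pr(X_t=x\mid X_0=i,Q_{[0:t-1]})=(K_{t-1}M)(i,x).$$
The answer determines all the independent messages indexed by the set $C_t$ of nonzero columns. Hence
$$c_t\ge\mathbb E|C_t|\ge\mathbb E\operatorname{tr}K_t=\operatorname{tr}M^t.$$

Suppose equality holds for all $t$. Then $K_t(r,r)=1$ for every $r\in C_t$. Using fresh randomness, draw $u_t(r)$ from row $r$ of $K_t$ for each $r\in C_{t-1}$. Set $f_0=I$ and $f_t=u_t\circ f_{t-1}$, so that $\operatorname{im}f_t\subseteq C_t$.

Given the earlier queries and draws, $u_t(r)$ has law $(K_{t-1}M)(r,\cdot)=M(r,\cdot)$. Thus $\mathbb E[f_t\mid f_{t-1}]=f_{t-1}M$, and
$$\mathbb E\operatorname{tr}f_t=\operatorname{tr}M^t=\mathbb E|C_t|\ge\mathbb E|\operatorname{im}f_t|.$$
So each $f_t$ is almost surely a retraction. The maps that occur with positive probability form an $M$-closed family containing the identity. ∎

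This family has an additional property that we use below:

**(N)** Each $fM$ is a convex combination of members of the form $u\circ f$.

Finally, we check that the capacity region is closed. Replacing each query by the set of messages that its answer determines preserves privacy and does not raise the cost. A scheme of this kind is a law of $(X_t,Q_t)_{t\ge0}$ on a product of finite sets, subject to linear constraints on its finite-dimensional marginals. These laws form a compact set on which each $c_t$ is continuous.

## Appendix B: Converse of Theorem 2

The lower bound in (a) follows from Theorem 1. For (b), suppose that the odd part of $N$ is at least $7$ and that the walk is trace-optimal. Let $\mathcal F$ be the family from Appendix A.

For each set $V$ that is the image of a member, fix one such member $f$ and a decomposition as in (N). This gives a random move of $V$ that leads to another image and satisfies
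$$\Pr(\delta_i=1)=\Pr(\delta_i=-1)=p.\tag{3}$$
In particular, $\mathbb Eg_i'=g_i$ and $\mathbb Em_i'=m_i$. From now on, "move" means a move of positive probability.

**Lemma 3.** *If all gaps of $V$ have length at most $N-3$, then all its moves are legal.*

*Proof.* In a retraction, each diagonal entry is a largest entry of its column. The same holds for $fM^s$, which is a convex combination of retractions. Thus $M^s(r,j)\le M^s(f(j),j)$ for every $r\in\operatorname{im}f$. As $s\to\infty$,
$$NM^s(r,j)=1+2\lambda_1^s\cos\frac{2\pi(r-j)}N+o(\lambda_1^s),\qquad\lambda_1>0.$$
So every member of $\mathcal F$ sends each site to a nearest point of its image.

Hence there is an integer $j$ with $j\le m_i\le j+1$, $f(j)\equiv r_i$ and $f(j+1)\equiv r_{i+1}$. The new map sends these sites to $r_i'$ and $r_{i+1}'$. Both $|j-r_i'|$ and $|j+1-r_{i+1}'|$ are at most $g_i/2+1<N/2$, so they are ring distances. The new map also chooses nearest points, so
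$$|j-r_i'|\le|j-r_{i+1}'|,\qquad |j+1-r_{i+1}'|\le|j+1-r_i'|.$$
If $r_i'\ne r_{i+1}'$, these inequalities force $g_i'>0$ and $m_i'\in[j,j+1]$. If $r_i'=r_{i+1}'$, then $g_i\le2$ and the common point is $j$ or $j+1$. So (R1) holds, and always $m_i'\in[j,j+1]$.

If $g_i$ is odd, then $m_i=j+\frac12$, which gives (R2). If $g_i$ is even, then $m_i=\mathbb Em_i'$ is an endpoint of $[j,j+1]$, so $m_i'=m_i$. ∎

### A. A Minimal Irregular Set

Call $V$ a *triple set of period $P$* if $N/P\in\{1,2,4,\dots\}$ and its gaps repeat $(1,1,P-2)$. Single points, pair sets and triple sets are *regular*. Every period is a multiple of the odd part of $N$, so
$$P\ge7\quad\text{and}\quad P\ne8.\tag{4}$$
In particular the full ring, which is the image of the identity, is irregular. We reach a contradiction by showing that no image is irregular.

An irregular set does not fit in three consecutive sites. So Lemma 3 applies to it, and none of its moves ends in a single point. We also note:

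**(T)** If a legal move produces a triple set, each pair of adjacent unit gaps of that set was a pair of adjacent unit gaps before the move.

Indeed, these gaps end with odd length, so their mirrors have not shifted, and these mirrors are at distance $1$.

Call an irregular image *minimal* if it has the fewest points $k$ and, subject to that, the fewest gaps of odd length. A nonzero move that closes no gap and changes no parity has $\delta_{i+1}=-\delta_i$ for all $i$. We call it a *slide*. It is a *forward* slide if $\delta_i=-1$ for even $i$, so that it lengthens the even-indexed gaps, and a *backward* slide otherwise. All other nonzero moves are *exits*. By minimality, **every exit from a minimal set produces a pair set or a triple set.**

A slide preserves the sums $g_i+g_{i+1}$ and cannot produce adjacent unit gaps. So it takes a minimal set to a minimal set with the same mirrors. Start from any minimal set and follow forward slides until reaching a set $V^+$ that has none. From $V^+$, follow backward slides until reaching a set $V^-$ that has none. Both procedures stop, because they shorten gaps.

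### B. The Case $V^+\ne V^-$

Here $k$ is even. The even-indexed gaps of $V^+$ and the odd-indexed gaps of $V^-$ have length at least $3$, so they cannot close. The two sets have the same mirrors, and
$$d_i:=m_i-m_{i-1}\ge2.$$
By (3), $V^+$ has a move with $\delta_i=-1$ for each even $i$, and this move is an exit. The same holds for $V^-$ and odd $i$. By (T), every exit from either set produces a pair set. Its number of points is a power of two in $[k/2,k]$.

*Suppose $k$ is a power of two.* An exit from $V^+$ closes either no gap or all odd-indexed gaps. Either way, the odd-indexed gaps become equal. The difference of two such gaps is therefore zero after an exit and unchanged by any other move. Its expectation is preserved, so it was zero already. The same argument in $V^-$ shows that the even-indexed gaps are equal. Hence $V^+$ is a pair set, a contradiction.

*Suppose $k$ is not a power of two.* Then all exits leave the same number $k'$ of points, with $k/2<k'<k$. The new mirrors have spacing $h=N/k'\ge7/2$.

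Call the interval $[m_{i-1},m_i]$ *short* if $d_i<h-1$. In an exit, no two adjacent gaps close, and mirrors shift by at most $1/2$. This has two consequences.

- If gaps $i-1$ and $i$ both stay open, the interval between their mirrors is not short.
- If gap $i$ closes, then $d_i+d_{i+1}\le h+1<2(h-1)$, so one of the two intervals at $m_i$ is short.

Both situations occur, since $k/2<k'<k$. Hence some mirror $m_i$ separates a short interval from one that is not short. By the symmetry between $V^+$ and $V^-$, we may take $i$ odd.

In every exit from $V^+$, a gap at an end of the short interval must close, and only gap $i$ can. Therefore
$$m_{i+1}'-m_{i-1}'=h,\qquad\text{while}\qquad m_{i+1}-m_{i-1}\ge2+(h-1).$$
So $m_{i-1}$ shifts to the right in every exit. But some exit has $\delta_{i-1}=-1$, a contradiction.

### C. The Case $V^+=V^-$

Write $V$ for this set. All its nonzero moves are exits. By (3) and (R2), taking $\delta_i=-1$ or $\delta_{i+1}=1$ gives the following.

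**(G)** Each gap $i$ grows in some exit with $m_i'\le m_i$, and in some exit with $m_i'\ge m_i$.

**Claim 1.** *Some gap of $V$ has length at least $3$.*

Otherwise all new gaps have length at most $4$, and by (4) every exit produces a pair set with gaps $3$ and $4$. These must come from gaps of length $1$ and $2$ respectively, so $V$ has both.

A gap of length $2$ must change in every exit, so its left end moves in every exit. The total exit probability is thus $2p$. But if $g_i=1$, the events $\delta_i=1$, $\delta_i=-1$ and $\delta_{i+1}=-1$ are disjoint by (R1) and (R2). The exit probability is then at least $3p$. This contradiction proves the claim.

Index the gaps so that $g_0\ge3$. Let $P$ be the smallest period produced by an exit, and put $h=P/2$. A regular set of period $P'$ has its largest gap in $[P'/2,P'-1]$, and the largest gaps after two exits differ by at most $4$. Since $2P>(P-1)+4$, every exit has period $P$ or $2P$.

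Gap $0$ never closes, and by (T) it never becomes a unit gap of a triple set. Thus, after any exit, each open gap is *located* at one of the positions $m_0'+nh$, $n\in\mathbb Z$. By this we mean that its mirror is at that position, or that it is a unit gap of a triple centered there.

In both cases its old mirror is within $1$ of $m_0+nh$. For a unit gap this uses that its mirror has not shifted. Since $h>2$, the integer $n$ depends only on the gap of $V$ and not on the exit. By (G), every gap receives such an integer. The gaps with a given $n$ are consecutive, and we call them *group $n$*. An exit of period $P$ shows that no group is empty.

**Claim 2.** *Each group is a single gap or two unit gaps.*

A gap of group $n$ that grows has new mirror exactly $m_0'+nh$. By (G), its old mirror is therefore within $1/2$ of $m_0+nh$. So the mirrors of a group span at most $1$, which proves the claim.

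Let $\gamma_n$ be the total length of group $n$. After an exit of period $P$, all $\gamma_n'$ are positive and $\gamma_n'+\gamma_{n+1}'=P$. After an exit of period $2P$, we have $\gamma_n'=0$ for all odd $n$. Thus:

**(O)** After any exit, the lengths $\gamma_n'$ with $n$ odd are equal.

Since $\gamma_n=\mathbb E[\gamma_n'\mid\text{exit}]$, the odd-numbered groups have a common length $a$.

**Claim 3.** *The even-numbered groups also have a common length.*

Let $B$ be the event of an exit of period $2P$. We first show that $\mathbb E[(\gamma_n'-\gamma_n)\mathbf 1_B]$ is the same for all even $n$. This is trivial if $\Pr(B)=0$. Otherwise $a\le2$, because the odd-numbered groups close on $B$.

- If $a=2$, both ends of each odd-numbered group step inward on $B$. So $\gamma_n'-\gamma_n=2$ on $B$.
- If $a=1$, an end of an odd-numbered group either stays or steps inward on $B$. Conversely, an inward step closes the group, by (R1) and (R2), and so implies $B$. Each end of group $n$ therefore contributes exactly $p$, and the expectation is $2p$.

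Now let $D=\gamma_n-\gamma_{n+2}$ with $n$ even. An exit of period $P$ gives $D'=0$. Hence
$$0=\mathbb E[D'-D]=-D\,\Pr(\text{exit of period }P),$$
and $D=0$, proving the claim.

By Claims 2 and 3, every even-numbered group is a single gap of length $g_0$. The ring contains $N/P$ groups of each parity, so $g_0+a=P$. If all odd-numbered groups are single gaps, $V$ is a pair set. If all consist of two unit gaps, $V$ is a triple set.

So both kinds must occur, and $a=2$. By (G) and (R3), some exit turns an odd-numbered single gap into a gap of length $4$. By (O), a group of two unit gaps then also reaches total length $4$. But such a group ends either as two unit gaps or with at most one open gap, of length at most $3$. This contradiction completes the proof. ∎

## Appendix C: Proof of Lemma 2

For an integer $g\ge0$, let $\varphi_g(x)$ be the length of $[-\frac g2,\frac g2]\cap[x-\frac12,x+\frac12]$. For a partition $\pi=(g_1,\dots,g_k)$ of $N$ into positive parts, put
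$$\Phi_\pi(x)=\sum_{i=1}^k\sum_{n\in\mathbb Z}\varphi_{g_i}(x+nN).$$

Place points on the ring with these gaps and rotate them uniformly. Send each site to a nearest point, breaking ties by a fair coin. A gap of length $g$, counted with one of its ends, contributes the integer displacement $x$ an average of $\varphi_g(x)$ times. So this random retraction satisfies
$$N\Pr(f(j)\equiv j+x)=\Phi_\pi(x),\qquad x\in\mathbb Z.$$

For $\Lambda=\mathbb Z$ or $\mathbb Z+\frac12$, let $\mathcal K(\Lambda)$ be the convex hull of the functions $\Phi_\pi$ restricted to $\Lambda$. It suffices to show that $NM^t(0,\cdot)\in\mathcal K(\mathbb Z)$. For $t=0$, take $\pi=(1,\dots,1)$.

Let $J\psi(x)=\frac12\left(\psi(x-\frac12)+\psi(x+\frac12)\right)$. One step of the walk acts as $(1-4p)I+4pJ^2$. It is therefore enough to show that $J$ maps $\mathcal K(\Lambda)$ into $\mathcal K(\Lambda')$, where $\Lambda'=\Lambda+\frac12$. For $g\ge1$, the definition gives
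$$J\varphi_g=\tfrac12(\varphi_{g-1}+\varphi_{g+1})\quad\text{on }\mathbb R,\tag{5}$$
$$\varphi_g=\tfrac12(\varphi_{g-1}+\varphi_{g+1})\quad\text{on }\tfrac g2+\mathbb Z.\tag{6}$$

There are four cases.

1. If $k=1$, then $\Phi_\pi$ is constant and $J\Phi_\pi=\Phi_\pi$.
2. If $k$ is even, pair up the parts. In each pair, transfer one unit in a uniformly random direction, and discard zeros. By (5), the expectation of the new $\Phi$ is $J\Phi_\pi$.
3. If $k\ge3$ is odd and some $g_i/2\in\Lambda'$, then $J\varphi_{g_i}=\varphi_{g_i}$ on $\Lambda'$ by (5) and (6). Keep this part and treat the others as in case 2.
4. If $k\ge3$ is odd and all $g_i/2\in\Lambda$, replace $(g_1,g_2)$ by $(g_1\pm1,g_2\mp1)$. By (6), the two resulting functions average to $\Phi_\pi$ on $\Lambda$. Each new partition falls under case 2 or case 3. ∎

## References

[1] C. Naim, F. Ye and S. El Rouayheb, "ON-OFF privacy with correlated requests," *IEEE ISIT*, 2019. arXiv:1905.00146.

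[2] F. Ye, C. Naim and S. El Rouayheb, "ON-OFF privacy in the presence of correlation," *IEEE Trans. Inf. Theory*, vol. 67, 2021. arXiv:2004.04186.

[3] F. Ye, C. Naim and S. El Rouayheb, "ON-OFF privacy against correlation over time," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021. arXiv:2104.05135.

[4] F. Ye, Z. Liu, P. Parag and S. El Rouayheb, "Perfect privacy and strong stationary times for Markovian sources," arXiv:2601.16857.

[5] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475.

[6] B. Phan, G. Flamich, A. Khisti and S. Asoodeh, "Multi-marginal couplings for Metropolis-Hastings," arXiv:2605.12807.

[7] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," *Fields Inst. Commun.*, vol. 26, 2000.

[8] C. T. Li and V. Anantharam, "Pairwise near-maximal grand coupling of Brownian motions," arXiv:1912.06956.

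[9] K. Kuwada, "Characterization of maximal Markovian couplings for diffusion processes," *Electron. J. Probab.*, vol. 14, 2009.

[10] S. Banerjee and W. S. Kendall, "Rigidity for Markovian maximal couplings of elliptic diffusions," *Probab. Theory Related Fields*, vol. 168, 2017.

[11] K. S. Brown, "Semigroups, rings, and Markov chains," *J. Theoret. Probab.*, vol. 13, 2000.
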